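\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}
\newcommand{\cnt}{\mathsf{N}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tr}{\mathrm{tr}\,}

\title[Sharp false discovery bounds for ZAP]{Sharp False Discovery Bounds for $Z$-value Adaptive Procedures under Dependence and Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ZAP procedure of Leung and Sun fits a working model to $z$-values and covariates, and then calibrates a rejection threshold on the same data. Its false discovery rate (FDR) is known to be controlled asymptotically when the data are independent, the covariate dimension is fixed, the fit converges and a positive fraction of the hypotheses is rejected. We prove a finite-sample bound for the unchanged procedure that needs none of these conditions. With $m$ hypotheses, $d-1$ covariates and $R$ rejections, the false discovery proportion (FDP) exceeds its target by at most a term of order $\{\Lambda(d\log(em/R))/R\}^{1/2}$, simultaneously over all targets and all ways of fitting the model. Here $\Lambda(k)$ is the sum of the $k$ largest eigenvalues of a Gaussian correlation matrix underlying the null statistics. The FDR of ZAP with a maximum likelihood fit attains this order, including the logarithm. When rejections are dense, we also show that $\Lambda(d)=o(m)$ is necessary and sufficient for uniform asymptotic FDP control, for each individual sequence of correlation matrices.
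\end{abstract}

\maketitle

\section{Introduction}

Side information can make false discovery rate (FDR; \citealp{BH95}) procedures much more powerful. For two-sided tests, \citet{LS22} showed that some of this information is lost when $z$-values are reduced to $p$-values. Their ZAP methodology ranks the hypotheses with a beta-mixture working model for the transformed $z$-values, and chooses a threshold with a mirror estimate in the style of \citet{BC15}. The version they recommend for large problems, \emph{asymptotic ZAP}, fits the model once to the full data. Their Theorem 3.1 gives $\limsup_m \FDR\le\alpha$ for it, even if the model is misspecified.

That theorem assumes independent and identically distributed data, bounded covariates of fixed dimension, and a compact parameter space on which the expected log-likelihood has a unique maximizer. It also imposes strong-law conditions under which the number of rejections is proportional to $m$, and it gives no rate. Their Theorem 3.2 gives exact control for a second version of ZAP through the data masking technique of \citet{LF18}, again under independence. The exact guarantees of \citet{CF21}, \citet{ZS25} and \citet{KP26} similarly rest on independence or exchangeability. In gene expression studies, however, the statistics are correlated, discoveries may be few, and spline expansions or annotations can supply many covariates. These features interact, since a flexible model can mistake correlated noise for a covariate effect.

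This article determines how much of the three features asymptotic ZAP can tolerate. We make two contributions. The first is a finite-sample bound that depends only on the dimension, the number of rejections and the leading eigenvalues of the null correlation. It implies Theorem 3.1 of \citet{LS22}, with a rate, and extends it to dependent, sparse and high-dimensional problems. The second is a pair of converse results. They show that the order of the bound cannot be improved, and that a sum of leading eigenvalues is the correct measure of dependence.

Section \ref{sec:frame} formulates the problem and reviews the closest work. Section \ref{sec:main} recalls the procedure and states the results. Section \ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Problem Formulation and Basic Framework}\label{sec:frame}

\subsection{The problem statement}

For $i=1,\dots,m$ we observe a $z$-value $Z_i$ and a covariate $X_i\in\mathbb R^p$. Put $d=p+1$ and $U_i=\Phi(Z_i)$, where $\Phi$ is the standard normal distribution function. Let $\mathcal H_0$ be the set of true nulls, which we may take to be nonempty. Throughout we condition on $\mathcal H_0$ and on all the covariates, and assume that
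\[
Z_i\sim\mathcal N(0,1)\qquad\text{for each } i\in\mathcal H_0 .
\]
Nothing is assumed about the covariates, the non-null $z$-values, or the dependence of the latter on the null $z$-values. A rejection set $\mathcal R$ has $\FDP=\#(\mathcal R\cap\mathcal H_0)/(\#\mathcal R\vee1)$ and $\FDR=\E[\FDP]$. We write $|A|$ for the Lebesgue measure of $A\subset(0,1)$.

\subsection{Dependence in covariate-adaptive testing}\label{sec:dep}

\begin{definition}\label{def:rep}
The null statistics have a \emph{Gaussian representation with covariance $\Sigma$} if $(Z_i)_{i\in\mathcal H_0}$ is distributed as $(g_i(Y_i))_{i\in\mathcal H_0}$, where the $g_i$ are measurable, $Y_i\sim\mathcal N(0,I_{n_i})$, and the stacked vector $Y$ is $\mathcal N(0,\Sigma)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, continued by zeros. For real $k\ge1$, the \emph{Ky Fan norm} of $\Sigma$ is
\[
\Lambda(k)=\lambda_1+\dots+\lambda_{\lceil k\rceil}.
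\]
\end{definition}

Note that $\Lambda(jk)\le j\Lambda(k)$ for integers $j\ge1$. Independent nulls have $\Lambda(k)\le\lceil k\rceil$. For jointly normal nulls, $\Sigma$ can be their correlation matrix, which may be singular. If each $Z_i$ is computed from one column of a data matrix with independent Gaussian rows and column correlation $\Sigma_0$, we can take $\Sigma=\Sigma_0\otimes I$. This covers transformed $t$-statistics. In fact every joint law has a representation, with all $Y_i$ equal, although our bound is then trivial. The upper bounds below hold for any representation.

Two examples show why $\Lambda$ is needed. Each has $b^2=m/2$ jointly normal nulls and $p=b$ covariates.
\begin{itemize}
\item[] Example 2.1 (One weak factor). All null pairs have correlation $1/b$. Then $\Lambda(d)\le b+d=O(\sqrt m)$.
\item[] Example 2.2 (Many small factors). The nulls form $b$ independent blocks, each consisting of $b$ identical statistics. Then $\Lambda(d)=m/2$.
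\end{itemize}
In both examples $\lambda_1\asymp\sqrt m$ and the average absolute correlation is of order $m^{-1/2}$. Both are therefore weakly correlated in the sense of \citet{AS15}. Yet with dense rejections, the excess FDP of ZAP is $O_P(m^{-1/4})$ in the first example (Theorem \ref{thm:main}), and need not vanish in the second (Theorem \ref{thm:every}). Roughly, a model with $p$ covariates can learn $p$ factors of the noise, and the damage depends on their total variance.

\subsection{Earlier guarantees and a preview of the argument}

\citet{ZC22} prove asymptotic control for a related $p$-value method under weak dependence, in a parametric regime like that of \citet{LS22}. \citet{IH21} allow dependence within independent folds, and \citet{FL22} calibrate with a known dependence model. \citet{Zh26} shows that mirror thresholds fail under any fixed positive equicorrelation, and gives bounds in terms of the joint law of the null signs. Other recent work on Gaussian dependence includes \citet{SG26} and \citet{We26} for the Benjamini--Hochberg procedure, and \citet{Oh26} for learned weights.

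The closest result known to us is Theorem 2 of \citet{LB19}. It concerns a different procedure, a weighted Benjamini--Hochberg rule with in-sample weights, under a Gaussian copula. The excess FDR is bounded through a Rademacher complexity and the condition number of $\Sigma$. In the most favorable case, that bound has order $(\log m/m)^{1/4}$ and is informative when $R\gg\sqrt{m\log m}$. For ZAP with bounded $p$ and $\lambda_1$, we obtain the order $m^{-1/2}$ for dense rejections and the range $R\gg\log m$. The smallest eigenvalue plays no role.

Like \citet{LB19}, we bound the error uniformly over all possible fits, so the fit need not converge. We first show that the rejection and mirror regions of ZAP have entropy of order $d\log(1/\epsilon)$ over the whole, non-compact parameter space. At each scale $\epsilon$ we then condition on as many principal components as there are units of entropy. The remaining noise is handled by the Gaussian H\"older inequality of \citet{CDP15}. Conditioning on principal factors is an idea of \citet{FHG12}. The chaining step is standard, and under independence our rate is the familiar one for ratio-type empirical processes over Vapnik--Chervonenkis (VC) classes \citep{GK06}.

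\section{Guarantees for Data-Driven ZAP Procedures}\label{sec:main}

\subsection{Preliminaries: the working model and asymptotic ZAP}

The constructions in this subsection are those of \citet{LS22}. Fix $\gamma_l,\gamma_r>2$; their default is $\gamma_l=\gamma_r=4$. Let $\vartheta=(\theta_l,\theta_r,\beta_l,\beta_r)\in\mathbb R^{4d}$ and $\tilde x=(1,x^T)^T$. Put $k_l=(1+e^{-\tilde x^T\beta_l})^{-1}$ and $k_r=(1+e^{-\tilde x^T\beta_r})^{-1}$. The working posterior odds of a signal are
\begin{equation}\label{eq:odds}
o_x(u)=e^{\tilde x^T\theta_l}\frac{u^{k_l-1}(1-u)^{\gamma_l-1}}{\mathrm B(k_l,\gamma_l)}
+e^{\tilde x^T\theta_r}\frac{u^{\gamma_r-1}(1-u)^{k_r-1}}{\mathrm B(\gamma_r,k_r)},\qquad 0<u<1,
\end{equation}
where $\mathrm B$ is the beta function. The working density and the \emph{assessor} are
\[
h_x(u)=\frac{1+o_x(u)}{1+e^{\tilde x^T\theta_l}+e^{\tilde x^T\theta_r}},\qquad a_x(u)=\frac1{1+o_x(u)} .
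\]
For $t\in(0,1)$, let $A_i(\vartheta,t)=\{u:a_{X_i}(u)\le t\}$ be the rejection region of hypothesis $i$, and let $c_i(t)=|A_i(\vartheta,t)|$. The mirror region is
\[
\tilde A_i(\vartheta,t)=\{u:c_i(a_{X_i}(u))\ge1-c_i(t)\}.
\]
It is the set on which the mirror statistic is at most $t$, and it also has measure $c_i(t)$.

Let $\mathcal R(\vartheta,t)=\{i:U_i\in A_i(\vartheta,t)\}$. Write $R(\vartheta,t)$ for its size and $\FDP(\vartheta,t)$ for its FDP, which is estimated by
\[
\hFDP(\vartheta,t)=\frac{1+\#\{i:U_i\in\tilde A_i(\vartheta,t)\}}{R(\vartheta,t)\vee1}.
\]
Given an estimate $\hat\vartheta$ and a level $\alpha\in(0,1)$, asymptotic ZAP rejects the largest of the nested sets $\mathcal R(\hat\vartheta,t)$ with $\hFDP(\hat\vartheta,t)\le\alpha$. If there is no such set, it rejects nothing. We write $R_\alpha$, $\FDP_\alpha$ and $\FDR_\alpha$ for the resulting quantities. \citet{LS22} take $\hat\vartheta$ to be the maximum likelihood estimate (MLE), which maximizes $\sum_i\log h_{X_i}(U_i)$ over a compact set $\Theta\times\boldsymbol B$. Our upper bounds allow any function of the data, such as a local maximizer, an unfinished EM run or a penalized fit.

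\subsection{A finite-sample bound}

For $1\le r\le m$ define the decreasing function
\begin{equation}\label{eq:rho}
\rho(r)=\sqrt{\frac{\Lambda\bigl(d\log(em/r)\bigr)}{r}} .
\end{equation}

\begin{theorem}\label{thm:main}
There is a constant $C_0$, depending only on $(\gamma_l,\gamma_r)$, with the following properties.
\begin{enumerate}
\item[(i)] For each $y\ge0$, with probability at least $1-3e^{-y}$,
\begin{equation}\label{eq:main}
\FDP(\vartheta,t)\le\hFDP(\vartheta,t)+C_0\sqrt{1+y}\;\rho\bigl(R(\vartheta,t)\bigr)
\end{equation}
for all $\vartheta\in\mathbb R^{4d}$ and $t\in(0,1)$ with $R(\vartheta,t)\ge1$.
\item[(ii)] On the same event, for every $s\in\{0,\dots,p\}$ and every $\vartheta$ that involves at most $s$ covariates, \eqref{eq:main} also holds with the argument of $\Lambda$ in \eqref{eq:rho} replaced by $(s+1)\log(em/r)+\log\binom ps$.
\item[(iii)] For every estimate $\hat\vartheta$ and every $r\in[1,m]$,
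\[
\mathcal E(r)\equiv\E\Bigl[\sup_{0<\alpha<1}(\FDP_\alpha-\alpha)_+\,I(R_\alpha\ge r)\Bigr]\le C_0\,\rho(r).
\]
In particular, $\FDR_\alpha\le\alpha+C_0\,\rho(r)+P(0<R_\alpha<r)$.
\end{enumerate}
\end{theorem}

The bound is evaluated at the observed number of rejections, and the level may be chosen after seeing the data. By part (ii), covariates may also be selected on the unmasked data, even when $p$ is much larger than $m$. If discoveries are reported only when there are at least $r$ of them, part (iii) gives $\FDR\le\alpha+C_0\rho(r)$ for every configuration, including the global null.

\subsection{Asymptotic and exact control}

In the next statement, everything except $\alpha$, $\gamma_l$ and $\gamma_r$ may vary with $m$.

\begin{corollary}\label{cor:asymp}
Suppose that $\rho(R_\alpha\vee1)I(R_\alpha>0)\to0$ in probability. Then $(\FDP_\alpha-\alpha)_+\to0$ in probability and $\limsup_m\FDR_\alpha\le\alpha$. Each of the following conditions is sufficient.
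\begin{enumerate}
\item[(a)] $d\le m$ and $R_\alpha/\{\lambda_1d\log(em/d)\}\to\infty$ in probability.
\item[(b)] $P(R_\alpha\ge cm)\to1$ for some $c>0$, and $\Lambda(d)=o(m)$.
\end{enumerate}
\end{corollary}

The proof of Theorem 3.1 of \citet{LS22} shows that its assumptions force $\liminf_m R_\alpha/m>0$ almost surely. That theorem is thus a case of the corollary with $\Sigma=I$ and fixed $p$, and \eqref{eq:main} sharpens it to $\FDP_\alpha\le\alpha+O_P(m^{-1/2})$. For independent nulls, (b) allows any $p=o(m)$. When $p$ is fixed as well, (a) only asks that $R_\alpha\gg\log m$.

Exact control under dependence is also available, without masking or splitting. Suppose that a decreasing upper bound $\bar\rho\ge\rho$ is known. Fix $\delta\in(0,\alpha)$ and put
\[
\mathrm{pen}(r)=\delta+C_0\,\bar\rho(r)\sqrt{1+\log(3/\delta)} .
\]

\begin{corollary}\label{cor:exact}
Reject the largest nonempty set $\mathcal R(\hat\vartheta,t)$ with $\hFDP(\hat\vartheta,t)+\mathrm{pen}(R(\hat\vartheta,t))\le\alpha$, if there is one. Then $\FDR\le\alpha$ and $P(\FDP>\alpha)\le\delta$ for every $m$. This procedure makes all the rejections of asymptotic ZAP at any level $\alpha'$ with $R_{\alpha'}\ge1$ and $\alpha'+\mathrm{pen}(R_{\alpha'})\le\alpha$.
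\end{corollary}

\subsection{Sharpness}

One might expect the MLE to do better than an arbitrary fit. In the worst case it does not. In this subsection $\gamma_l=\gamma_r=\gamma$. By a \emph{Gaussian instance} we mean a problem in which the covariates lie in $[-1,1]^p$, the null $z$-values are jointly normal, the non-null $z$-values are $\mathcal N(\mu,1)$ and independent of each other and of the nulls, and $\hat\vartheta$ is an MLE over a finite set $\Theta\times\boldsymbol B$.

\begin{theorem}[The rate is attained]\label{thm:rate}
For each $\alpha\in(0,1)$ there is $c=c(\alpha,\gamma)>0$ with the following property. Let $m,r,b$ and $p\ge2$ be positive integers with $r\le cm$ and $bp\log(em/r)\le cr$, and let $\delta>0$. Then there is a Gaussian instance with $\lambda_1=b$ in which $P(R_\alpha\ge r)\ge1-\delta$ and
\[
\FDR_\alpha\ \ge\ \alpha+c\sqrt{\frac{bd\log(em/r)}{r}}\ \ge\ \alpha+\frac c2\,\rho(r).
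\]
\end{theorem}

For example, take independent nulls, two covariates, and $r$ equal to a large multiple of $\log m$. The FDR then stays bounded away from $\alpha$, so the requirement $R_\alpha\gg\log m$ cannot be relaxed. Taking $r$ and $p$ to be suitable small multiples of $m$ shows the same for $p=o(m)$.

Theorem \ref{thm:rate} uses block correlations. The next result holds for every correlation matrix.

\begin{theorem}[The Ky Fan norm is necessary]\label{thm:every}
There is $c=c(\gamma)>0$ with the following property. For every $n\times n$ correlation matrix $\Sigma$ and every $p\ge2$, there is a Gaussian instance with $m=2n$ and null correlation $\Sigma$ in which
\[
\mathcal E(m/2)\ge\frac{c\,\Lambda(d)-1}{m}.
\]
\end{theorem}

Theorem \ref{thm:main} gives $\mathcal E(m/2)\le2C_0\sqrt{\Lambda(d)/m}$ for every instance. Hence, along any given sequence of correlation matrices and dimensions $p\ge2$, \emph{$\mathcal E(m/2)$ tends to zero uniformly over instances if and only if $\Lambda(d)=o(m)$}.

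\section{Discussion}\label{sec:disc}

The validity of asymptotic ZAP does not depend on the convergence of its fitted model. In the worst case it is decided by whether the number of rejections is large compared with $\Lambda(d\log(em/R))$. The beta-mixture form enters the upper bound only through Lemma \ref{lem:net}. The same proof therefore applies to any family of rejection and mirror regions, of equal null probability, that satisfies the conclusion of that lemma.

The results have limitations. We have not computed $C_0$, so Corollary \ref{cor:exact} identifies the order of a valid correction and is not yet a practical rule. The lower bounds use specially built covariates and parameter sets, and a regular, well-conditioned fit may have a smaller excess FDR. For an individual $\Sigma$, Theorem \ref{thm:every} concerns the FDP, and leaves its exact rate between $\Lambda(d)/m$ and the square root of this quantity. Finally, we have not studied the optimality of the power of ZAP.

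\appendix

\section{Properties of the working model}\label{app:model}

In Appendices \ref{app:model} and \ref{app:upper}, $C$ and $c$ denote positive constants that depend only on $(\gamma_l,\gamma_r)$ and may change between occurrences.

The odds \eqref{eq:odds} depend on $(x,\vartheta)$ only through
\[
z=(\eta_l,\eta_r,\xi_l,\xi_r)=(\tilde x^T\theta_l,\ \tilde x^T\theta_r,\ \tilde x^T\beta_l,\ \tilde x^T\beta_r),
\]
and in this appendix we write them as $o_z$. The first lemma is a quantitative form of the convexity property in Appendix C of \citet{LS22}. Let $\kappa=\min\{(\gamma-1)(\gamma-2):\gamma\in\{\gamma_l,\gamma_r\}\}>0$.

\begin{lemma}[Level sets]\label{lem:level}
For all $z\in\mathbb R^4$, $w\in\mathbb R$ and $\delta\in(0,1/2]$,
\[
|\{u:|\log o_z(u)-w|\le\delta\}|\le12\sqrt{\delta/\kappa}.
\]
\end{lemma}

\begin{proof}
If $f(u)=u^{k-1}(1-u)^{\gamma-1}$ with $0<k<1$ and $\gamma>2$, then
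\[
\frac{f''}{f}=\frac{(1-k)(2-k)}{u^2}+\frac{2(1-k)(\gamma-1)}{u(1-u)}+\frac{(\gamma-1)(\gamma-2)}{(1-u)^2}\ge(\gamma-1)(\gamma-2).
\]
Hence $o_z''\ge\kappa o_z$. Since $o_z$ is convex and diverges at $0$ and $1$, the set in question is a union of at most two closed intervals. For such an interval $[u_1,u_2]$,
\[
\kappa e^{w-\delta}\frac{(u_2-u_1)^2}4\le o_z(u_1)+o_z(u_2)-2o_z\Bigl(\frac{u_1+u_2}2\Bigr)\le2(e^{w+\delta}-e^{w-\delta}).
\]
Thus $(u_2-u_1)^2\le8(e^{2\delta}-1)/\kappa\le32\delta/\kappa$.
\end{proof}

It follows that the rank function $\rk_z(u)=|\{v:o_z(v)\le o_z(u)\}|$ preserves Lebesgue measure. The threshold $t$ can be absorbed into $\vartheta$ by subtracting $\log\{(1-t)/t\}$ from the intercepts of $\theta_l$ and $\theta_r$. This rescales the odds and leaves the ranks unchanged. The rejection and mirror regions then become
\begin{equation}\label{eq:regions}
A(z)=\{u:o_z(u)\ge1\},\qquad \tilde A(z)=\{u:\rk_z(u)\le|A(z)|\}.
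\end{equation}

An \emph{array} is a tuple $E=(E_i)_{i\le m}$ of Borel subsets of $(0,1)$. Set operations on arrays act coordinatewise. The \emph{ZAP arrays} are $(A_i(\vartheta,t))_{i\le m}$ and $(\tilde A_i(\vartheta,t))_{i\le m}$, for all $\vartheta$ and $t$.

\begin{lemma}[Brackets with exceptions]\label{lem:net}
Fix any $X_1,\dots,X_m\in\mathbb R^{d-1}$ and $\epsilon\in(0,1/2]$. There is a family of at most $\epsilon^{-Cd}$ pairs of arrays $(E^-,E^+)$ with the following properties. Each pair satisfies $E_i^-\subset E_i^+$ and $|E_i^+\setminus E_i^-|\le\epsilon$ for all $i$. For each ZAP array $E$, some pair satisfies $E_i^-\subset E_i\subset E_i^+$ for all but at most $\epsilon m$ indices $i$.
\end{lemma}

\begin{proof}
Choose $\delta=c\epsilon^2\le1/4$ so that $\tau\equiv2\delta+12\sqrt{2\delta/\kappa}\le\epsilon/5$. Let $I_\delta=[\delta,1-\delta]$.

\emph{Step 1: separating size from shape.} Since $\log k_l=(\xi_l\wedge0)+\log\{k_l\vee(1-k_l)\}$, the first term of $o_z(u)$ equals $\exp\{\zeta_l+f_l(u,k_l)\}$. Here $\zeta_l=\eta_l+(\xi_l\wedge0)$ and
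\[
f_l(u,k)=(k-1)\log u+(\gamma_l-1)\log(1-u)-\log\{k\mathrm B(k,\gamma_l)\}+\log\{k\vee(1-k)\}.
\]
Define $\zeta_r$ and $f_r$ symmetrically. The function $k\mathrm B(k,\gamma)=\Gamma(k+1)\Gamma(\gamma)/\Gamma(k+\gamma)$ is smooth and positive on $[0,1]$. So for $u\in I_\delta$, both $f_l$ and $f_r$ are bounded in absolute value by $Q=C\log(1/\delta)$ and are $Q$-Lipschitz in $k\in[0,1]$. With $\omega=\zeta_l\vee\zeta_r$ and $\Delta=\zeta_l-\zeta_r$, we have
\[
\log o_z=\omega+\chi_z,\qquad \chi_z=\log\bigl(e^{(\Delta\wedge0)+f_l}+e^{((-\Delta)\wedge0)+f_r}\bigr),
\]
and $|\chi_z|\le Q+1$ on $I_\delta$.

Choose an integer $N\le C\delta^{-2}$ with $(Q+1)/N+e^{2Q-N}\le\delta$. Define the \emph{record} of $z$ as the list of truth values of the statements $w\ge j/N$, for $w\in\{k_l,k_r,\omega,\Delta\}$ and integers $|j|\le N^2$.

\emph{Step 2: one bracket for each record.} Fix a representative $z'$ of a record, and let $z$ have the same record. Their values of $k_l$ and $k_r$ differ by at most $1/N$. Their values of $\Delta$ differ by at most $1/N$, or are both at least $N$, or are both below $-N$. The same holds for $\omega$. When $|\Delta|\ge N$, dropping the smaller term changes $\chi_z$ by an amount in $[0,e^{2Q-N}]$ on $I_\delta$. In all cases, therefore,
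\begin{equation}\label{eq:shape}
|\chi_z-\chi_{z'}|\le\delta\quad\text{on } I_\delta .
\end{equation}

If the values of $\omega$ are within $1/N$, then $|\log o_z-\log o_{z'}|\le2\delta$ on $I_\delta$. Otherwise $\log o_z$ and $\log o_{z'}$ have the same sign on $I_\delta$, because $N>Q+1$. Hence
\[
A(z)\,\triangle\,A(z')\subset I_\delta^c\cup\{|\log o_{z'}|\le2\delta\},
\]
and the right side has measure at most $\tau$ by Lemma \ref{lem:level}.

Next let $u\in I_\delta$. By \eqref{eq:shape}, the statement $o_z(v)\le o_z(u)$ has the same truth value for $z$ and $z'$, unless $v\notin I_\delta$ or $|\log o_{z'}(v)-\log o_{z'}(u)|\le2\delta$. Thus $|\rk_z(u)-\rk_{z'}(u)|\le\tau$, and
\[
\tilde A(z)\,\triangle\,\tilde A(z')\subset I_\delta^c\cup\bigl\{\bigl|\rk_{z'}-|A(z')|\bigr|\le2\tau\bigr\}.
\]
This set has measure at most $5\tau\le\epsilon$. Both enclosing sets depend only on $z'$. Removing them from, and adding them to, $A(z')$ and $\tilde A(z')$ gives brackets of width at most $\epsilon$ for $A(z)$ and $\tilde A(z)$. These brackets depend only on the record.

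\emph{Step 3: counting.} Once the signs of $\xi_l$ and $\xi_r$ are known, $\zeta_l$, $\zeta_r$ and $\Delta$ are linear in $z$. The record is therefore determined by the truth values of $\ell_j(z)\ge0$, for fixed affine functions $\ell_1,\dots,\ell_L$ with $L\le CN^2\le C\epsilon^{-8}$. Let $z_i(\vartheta)$ be the value of $z$ at $X_i$, and put
\[
S(\vartheta)=\{(i,j):\ell_j(z_i(\vartheta))\ge0\}\subset\{1,\dots,m\}\times\{1,\dots,L\}.
\]
The functions $(i,j)\mapsto\ell_j(z_i(\vartheta))$ lie in a vector space of dimension at most $4d+1$. So the class of sets $S(\vartheta)$ has VC dimension at most $4d+1$.

By \citet{Ha95}, a class of subsets of a finite set with VC dimension at most $v$ contains an $\eta$-net, in normalized Hamming distance, of size at most $e(v+1)(2e/\eta)^v$. Take $\eta=\epsilon/L$. We obtain at most $\epsilon^{-Cd}$ parameters $\vartheta'$ such that every $S(\vartheta)$ differs from some $S(\vartheta')$ in at most $\epsilon m$ elements. Then $z_i(\vartheta)$ and $z_i(\vartheta')$ have the same record for all but at most $\epsilon m$ indices. The brackets of Step 2 for the records of $z_1(\vartheta'),\dots,z_m(\vartheta')$ give two pairs of arrays for each $\vartheta'$, and these form the required family.
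\end{proof}

\section{Proofs for the upper bounds}\label{app:upper}

For an array $E$, put
\[
\cnt(E)=\sum_{i\in\mathcal H_0}I(U_i\in E_i),\qquad \nu(E)=\sum_{i\in\mathcal H_0}|E_i|=\E[\cnt(E)].
\]

\subsection{A concentration lemma}

We use Theorem 1(i) of \citet{CDP15}, in the following form. Let $(G_i)$ be finitely many centered, jointly Gaussian vectors, and let $q\ge1$. Suppose that their joint covariance is at most $q$ times its block diagonal part, in the positive semidefinite order. Then, for nonnegative measurable $f_i$,
\begin{equation}\label{eq:holder}
\E\prod_if_i(G_i)\le\prod_i\{\E f_i(G_i)^q\}^{1/q}.
\end{equation}

\begin{lemma}\label{lem:conc}
For each integer $k\ge1$, let $\mathcal A_k$ be a fixed family of at most $e^k$ arrays. For $y\ge0$, with probability at least $1-3e^{-y}$,
\[
\bigl|\sqrt{\cnt(E)}-\sqrt{\nu(E)}\bigr|\le5\sqrt{(1+y)\Lambda(k)}\qquad\text{for all } k\ge1\text{ and } E\in\mathcal A_k .
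\]
\end{lemma}

\begin{proof}
We may assume $Z_i=g_i(Y_i)$ for $i\in\mathcal H_0$. Write $Y=\sum_j\sqrt{\lambda_j}W_je_j$, with orthonormal eigenvectors $e_j$ and independent standard normal $W_j$. Let $F^{(k)}$ be the sum of the first $k$ terms. For $0\le a\le1/4$ we have $\E e^{aW_j^2}=(1-2a)^{-1/2}\le e^{2a}$. Hence $\exp\{\sum_{j\le k}\lambda_j(W_j^2-2)/(4\lambda_1)\}$ is a supermartingale in $k$. By Ville's inequality, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:factor}
\|F^{(k)}\|^2\le2\Lambda(k)+4\lambda_1y\qquad\text{for all } k .
\end{equation}

Fix $k$. Put $D=(1+y)\Lambda(k)$, $F=F^{(k)}$ and $G=Y-F$, so that $F$ and $G$ are independent. Let $\Gamma_i$ be the covariance of the block $F_i$, and let $J=\{i\in\mathcal H_0:\tr\Gamma_i\le1/2\}$. Since $\sum_i\tr\Gamma_i=\Lambda(k)$, at most $2\Lambda(k)$ nulls lie outside $J$. For $E\in\mathcal A_k$, let $\cnt_J$ and $\nu_J$ be the sums $\cnt(E)$ and $\nu(E)$ restricted to $J$, and let $\nu_F=\E[\cnt_J\mid F]$. We make three comparisons.

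First, $\sqrt{\cnt(E)}-\sqrt{\cnt_J}$ and $\sqrt{\nu(E)}-\sqrt{\nu_J}$ both lie in $[0,\sqrt{2D}]$. They therefore differ by at most $\sqrt{2D}$. This settles the case of empty $J$.

Second, given $F$, the law of $Y_i$ is $\mathcal N(F_i,I-\Gamma_i)$. The squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$ is at most the Kullback--Leibler divergence. So, on the event \eqref{eq:factor},
\begin{align*}
(\sqrt{\nu_F}-\sqrt{\nu_J})^2&\le\sum_{i\in J}\Bigl(\sqrt{P(U_i\in E_i\mid F)}-\sqrt{|E_i|}\Bigr)^2\\
&\le\frac12\sum_{i\in J}\bigl\{\|F_i\|^2-\tr\Gamma_i-\log\det(I-\Gamma_i)\bigr\}
\le\frac{\|F\|^2+\Lambda(k)}2\le2D .
\end{align*}
Here we used $-\log(1-v)\le2v$ for $0\le v\le1/2$.

Third, $\mathrm{Cov}(G)\preceq\lambda_{k+1}I$, while $\mathrm{Cov}(G_i)\succeq I/2$ for $i\in J$. Thus \eqref{eq:holder} applies to $(G_i)_{i\in J}$ with $q=2\lambda_{k+1}\ge1$. It gives, for every real $a$,
\[
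\E[e^{a\cnt_J/q}\mid F]\le\prod_{i\in J}\{1+(e^a-1)P(U_i\in E_i\mid F)\}^{1/q}\le\exp\{\nu_F(e^a-1)/q\}.
\]
The Chernoff exponent at $x\ge0$, for either tail, is
\[
\{x\log(x/\nu_F)-x+\nu_F\}/q\ge(\sqrt x-\sqrt{\nu_F})^2/q .
\]
Therefore $(\sqrt{\cnt_J}-\sqrt{\nu_F})^2\le q(2k+y)$, except with probability at most $2e^{-2k-y}$. Also $q(2k+y)\le4D$, because $k\lambda_{k+1}\le\Lambda(k)$.

Summing over $E\in\mathcal A_k$ and over $k$, the third comparison fails with probability at most $2e^{-y}\sum_ke^{-k}\le2e^{-y}$. The lemma follows since $\sqrt2+\sqrt2+2\le5$.
\end{proof}

\subsection{A localized Glivenko--Cantelli theorem}

For $s\in\{0,\dots,p\}$ and $r\in[1,m]$, put
\[
D(s,r)=(1+y)\,\Lambda\Bigl((s+1)\log(em/r)+\log\tbinom ps\Bigr).
\]

\begin{lemma}\label{lem:GC}
With probability at least $1-3e^{-y}$, the following holds for all $(s,r)$ with $D(s,r)\le r$. Every ZAP array $E$ whose parameter involves at most $s$ covariates satisfies
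\[
|\cnt(E)-\nu(E)|\le C\sqrt{\{\nu(E)+r\}D(s,r)} .
\]
\end{lemma}

\begin{proof}
For each subset of the covariates and each $j\ge1$, apply Lemma \ref{lem:net} to that subset with $\epsilon=2^{-j}$. Let $\mathcal B_{s,j}$ consist of the arrays obtained at scales $j$ and $j+1$ from subsets of size $s$, together with all set differences of two such arrays. Put $k(s,j)=\lceil(s+1)j+\log\binom ps\rceil$. Then $\#\mathcal B_{s,j}\le e^{Ck(s,j)}$. At most $k^2$ pairs $(s,j)$ have $k(s,j)=k$, so the union of their families has at most $e^{C_1k}$ members for an integer constant $C_1$.

Apply Lemma \ref{lem:conc} with this union as $\mathcal A_{C_1k}$. With probability at least $1-3e^{-y}$, the discrepancy $\mathsf Z=\cnt-\nu$ satisfies
\begin{equation}\label{eq:link}
|\mathsf Z(E')|\le C\Bigl\{\sqrt{\nu(E')D_{s,j}}+D_{s,j}\Bigr\},\qquad D_{s,j}=(1+y)\Lambda(k(s,j)),
\end{equation}
for all $s$, $j$ and $E'\in\mathcal B_{s,j}$. The rest of the proof is deterministic.

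Fix $s$, $r$ and $E$, and write $D=D(s,r)$. Let $j_0$ be the least $j\ge1$ with $2^{-j}m\le r$. Then $j_0\le2\log(em/r)$, so $D_{s,j_0+h}\le(2+h)D$ for all integers $h\ge0$. Let $(E^{h,-},E^{h,+})$ be a pair for $E$ at scale $j_0+h$. Its total width and its number of exceptional indices are each at most $2^{-h}r$. Hence
\[
\nu(E\,\triangle\,E^{h,\pm})\le2^{1-h}r,\qquad \cnt(E^{h,-})-2^{-h}r\le\cnt(E)\le\cnt(E^{h,+})+2^{-h}r .
\]
Take $H=\lceil\frac12\log_2(r/D)\rceil$, so that $2^{-H}r\le\sqrt{rD}$. Then
\[
|\mathsf Z(E)|\le\max_\pm|\mathsf Z(E^{H,\pm})|+3\sqrt{rD}.
\]
For either sign, which we now suppress,
\[
\mathsf Z(E^H)=\mathsf Z(E^0)+\sum_{h=0}^{H-1}\bigl\{\mathsf Z(E^{h+1}\setminus E^h)-\mathsf Z(E^h\setminus E^{h+1})\bigr\}.
\]
We have $\nu(E^0)\le\nu(E)+2r$ and $\nu(E^h\triangle E^{h+1})\le3\cdot2^{-h}r$. By \eqref{eq:link},
\[
|\mathsf Z(E^H)|\le C\Bigl[\sqrt{\{\nu(E)+r\}D}+\sqrt{rD}\sum_{h\ge0}\sqrt{(2+h)2^{-h}}+(2+H)^2D\Bigr].
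\]
The series converges and $(2+H)^2\le C\sqrt{r/D}$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:GC}. Fix $t$ and a parameter $\vartheta$ involving at most $s$ covariates, with $R=R(\vartheta,t)\ge1$. Let $D=D(s,R)$. We claim that
\[
\FDP(\vartheta,t)\le\hFDP(\vartheta,t)+C\sqrt{D/R}.
\]
This is trivial if $D>R$, so suppose $D\le R$.

Let $A$ and $\tilde A$ be the rejection and mirror arrays, and put $\nu=\nu(A)=\nu(\tilde A)$. Since $\cnt(A)\le R$, Lemma \ref{lem:GC} with $r=R$ gives $\nu\le R+C\sqrt{(\nu+R)R}$. Hence $\nu\le CR$. Applying the lemma to both arrays now gives
\[
\cnt(A)\le\cnt(\tilde A)+C\sqrt{RD}.
\]
The claim follows because $\cnt(A)/R=\FDP(\vartheta,t)$ and $\cnt(\tilde A)/R\le\hFDP(\vartheta,t)$. This proves (ii), and (i) is the case $s=p$.

Since $\rho$ is decreasing, the supremum in (iii) exceeds $C\sqrt{1+y}\,\rho(r)$ with probability at most $3e^{-y}$. Integrating this tail bound, and enlarging $C_0$, proves (iii). \qed

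\subsection{Proofs of the corollaries}

For Corollary \ref{cor:asymp}, apply \eqref{eq:main} with fixed $y$, let $m\to\infty$, and then let $y\to\infty$. The FDR statement follows by bounded convergence. Under (a), with probability tending to one we have $R_\alpha\ge d$, and then $\rho(R_\alpha)^2\le2\lambda_1d\log(em/d)/R_\alpha$. Under (b), use $\rho(cm)^2\le\lceil\log(e/c)\rceil\Lambda(d)/(cm)$.

For Corollary \ref{cor:exact}, take $y=\log(3/\delta)$ in \eqref{eq:main}. This gives $P(\FDP>\alpha-\delta)\le\delta$, which implies both guarantees. For the last claim, the threshold used by asymptotic ZAP at level $\alpha'$ satisfies the penalized constraint. \qed

\section{Proofs for the lower bounds}

\subsection{Limiting forms of the working model}\label{app:limit}

In both constructions, the covariates and the null $z$-values are specified first. The parameter set is $\{\vartheta_K(j)\}$, where the label $j$ ranges over a fixed finite set, and we let $K\to\infty$ with $m$ fixed. For a given label, call hypothesis $i$ \emph{inert}, \emph{right-sided} or \emph{left-sided} if $o_{X_i}(u)$ converges pointwise to $0$, $\gamma u^{\gamma-1}$ or $\gamma(1-u)^{\gamma-1}$, respectively.

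Fix $s\in(0,1)$ and let $t(s)=\{1+\gamma(1-s)^{\gamma-1}\}^{-1}$. At this threshold, the pair $(A_i,\tilde A_i)$ converges in Lebesgue measure to
\begin{equation}\label{eq:limits}
(\emptyset,\emptyset),\qquad\bigl([1-s,1),\,(0,s]\bigr),\qquad\bigl((0,s],\,[1-s,1)\bigr)
\end{equation}
in the three cases. For $A_i$, this follows from bounded convergence. For an inert $\tilde A_i$, use $|\tilde A_i|=|A_i|$. In the other two cases the rank function converges pointwise to $u$ or $1-u$, and \eqref{eq:regions} applies.

The non-nulls will be inert, with a working density and odds that do not depend on the label. For each $K$, their odds tend to infinity and their rank tends to one as $u\to1$. We can therefore choose their mean $\mu=\mu_K$ so large that, with probability at least $1-1/K$, all of them have odds at least $K$ and rank at least $1/2$.

For each fixed $s$, the following then holds at $t(s)$ with probability tending to one, for all labels at once. Every non-null is rejected and lies outside its mirror region, and every null is classified according to \eqref{eq:limits}. Below we write $\ell(u)=\log(1+\gamma u^{\gamma-1})$, which increases from $0$ to $\log(1+\gamma)$.

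\subsection{Proof of Theorem \ref{thm:rate}}

Constants in this proof depend only on $(\alpha,\gamma)$. Put
\[
G=\lfloor p/2\rfloor,\quad v=\frac{\alpha r}{(1-\alpha)b},\quad n=\Bigl\lceil\frac{4v}G\Bigr\rceil,\quad N=Gn,\quad M=\Bigl\lfloor\frac{m-r}{bN}\Bigr\rfloor,\quad \epsilon=\sqrt{\frac{\log M}n}.
\]
By taking the constant $c$ in the theorem small, we can make $M$ exceed any given constant and ensure that
\[
(1-\alpha)v\ge1,\qquad 4v\le N\le5v,\qquad \tfrac12\log(em/r)\le\log M\le n .
\]
Then $\epsilon\le1$, and $\epsilon^2=G\log M/N$ is at least a constant multiple of $bd\log(em/r)/r$. It suffices to obtain an excess FDR of order $\epsilon$. The last inequality in the theorem follows from $\Lambda(k)\le2bk$.

\emph{Step 1: the instance.} There are $G$ groups, each with $M$ cells, and each cell has $n$ blocks. A block consists of $b$ nulls with the same $z$-value, and different blocks are independent. Let $e(j)=(\cos(2\pi j/M),\sin(2\pi j/M))$. In cell $j$ of group $g$, the covariate equals $e(j)$ in coordinates $2g-1$ and $2g$, and is zero elsewhere. Add $r$ non-nulls and $m-r-bNM$ independent nulls, all with covariate zero. Then $\lambda_1=b$.

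For a label $(j_1,\dots,j_G)\in\{1,\dots,M\}^G$, let
\[
\theta_l=(-K,0,\dots,0),\quad\theta_r=(-K,Ke(j_1),\dots,Ke(j_G)),\quad\beta_l=0,\quad\beta_r=(K,0,\dots,0),
\]
with a zero appended to $\theta_r$ if $p$ is odd. The cells $(g,j_g)$ are right-sided, with $\log h_x\to\ell-\log2$. All other cells are inert, with $\log h_x\to0$. Hypotheses with covariate zero are inert, and their likelihood does not depend on the label.

Let $L_{gj}$ be the sum of $\ell(U)$ over the $n$ blocks of cell $(g,j)$. Almost surely, for all large $K$, the MLE selects in each group the unique cell with the largest $L_{gj}$. Let $U_1^*,\dots,U_N^*$ be the block values in these cells, and put
\[
V(s)=\#\{i:U_i^*\ge1-s\},\qquad\tilde V(s)=\#\{i:U_i^*\le s\}.
\]
Call $s\in(0,1)$ \emph{admissible} if $1+\tilde V(s)\le(1-\alpha)v+\alpha V(s)$. This implies $1+b\tilde V(s)\le\alpha\{r+bV(s)\}$. All sufficiently small $s$ are admissible. Let $V^*$ be the largest value of $V(s)$ over admissible $s$. It is attained at a rational $s$, since $V$ and $\tilde V$ are right-continuous step functions. Appendix \ref{app:limit} now shows that, with probability tending to one as $K\to\infty$, ZAP rejects all $r$ non-nulls and at least $bV^*$ nulls. Thus $P(R_\alpha\ge r)\to1$.

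For $0\le x\le5v$,
\[
\frac{bx}{r+bx}-\alpha=\frac{\alpha(1-\alpha)(x-v)}{(1-\alpha)v+\alpha x}\ge\frac{\alpha(1-\alpha)}{5v}(x-v)_+-\frac\alpha v(v-x)_+ .
\]
Consequently,
\begin{equation}\label{eq:reduce}
\liminf_{K\to\infty}\FDR_\alpha-\alpha\ge\frac{\alpha(1-\alpha)}{5v}\E(V^*-v)_+-\frac\alpha v\E(v-V^*)_+ .
\end{equation}

\emph{Step 2: the effect of selection.} Let $F_L$ be the distribution function of $L_{11}$. The values in a selected cell have joint density $MF_L(\sum_i\ell(u_i))^{M-1}$, which is symmetric and nondecreasing in each coordinate. Different groups are independent. Increasing functions of independent variables are positively correlated \citep{Ha60}. So every increasing event is at least as likely for $(U_i^*)$ as for independent uniforms.

Moreover, the common distribution function $Q$ of the $U_i^*$ is convex. Thus $w(u)=u-Q(u)$ is concave, vanishes at $0$ and $1$, and satisfies
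\begin{equation}\label{eq:tilt}
\int_0^1\ell'(u)w(u)\,du=\frac1n\,\E\max_j(L_{1j}-\E L_{1j}).
\end{equation}

We next bound the right side from below. By the central limit theorem, there is $c_0\in(0,1/3)$ such that, for every $k\ge1$, a centered sum of $k$ independent copies of $\ell(U)$ exceeds $c_0\sqrt k$ with probability at least $c_0$. Let $q=\lfloor\log M/\{2\log(1/c_0)\}\rfloor$, which lies in $[1,n]$ for large $M$. Split a cell into $q$ parts, each with at least $n/(2q)$ blocks. Then $L_{1j}-\E L_{1j}\ge c_0\sqrt{nq/2}$ with probability at least $c_0^q\ge M^{-1/2}$. So the maximum over $j$ reaches this value with probability at least $1/2$. The negative part of the maximum has mean at most $\E|L_{11}-\E L_{11}|\le C\sqrt n$.

For large $M$, the right side of \eqref{eq:tilt} is therefore at least a constant multiple of $\epsilon$, and so is $\max w$. Concavity gives $w(u)\ge\{u\wedge(1-u)\}\max w$. Hence, for some $c_1\in(0,1/5)$,
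\begin{equation}\label{eq:mean}
\E V(s)=N\{s+w(1-s)\}\ge Ns+c_1N\epsilon\qquad\text{for }1/10\le s\le1/4 .
\end{equation}

\emph{Step 3: the negative part.} For $0<x<v$, put $s_x=(v-x)/N$. Let $\Omega_x$ be the event that $s_x$ is admissible and $V(s_x)\ge v-2x$. This event is increasing. For independent uniforms, $(1-\alpha)v+\alpha V(s_x)-\tilde V(s_x)$ has mean $(1-\alpha)x$, the count $V(s_x)$ has mean $v-x$, and both have variance at most $N$. Chebyshev's inequality and Step 2 give
\begin{equation}\label{eq:cheb}
P(\Omega_x^c)\le CN/x^2 .
\end{equation}
For $x<2/(1-\alpha)$ this holds trivially once $C$ is large. Since $V^*\ge v-2x$ on $\Omega_x$, integration gives $\E(v-V^*)_+\le C\sqrt N$.

\emph{Step 4: the positive part.} Take $x=c_1N\epsilon/2$, so that $s_x\in[1/10,1/4]$. In each group, the count in the selected cell is at most the largest of $M$ binomial counts with mean $ns_x$. Hoeffding's inequality and a union bound in each group, followed by Minkowski's inequality across groups, give
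\[
\|(V(s_x)-v)_+\|_2\le\|(V(s_x)-Ns_x)_+\|_2\le CG\sqrt{n\log M}=CN\epsilon .
\]
By \eqref{eq:cheb}, $P(\Omega_x^c)\le C/(G\log M)$. Using \eqref{eq:mean} and the Cauchy--Schwarz inequality,
\[
\E(V^*-v)_+\ge\E\bigl[(V(s_x)-v)I(\Omega_x)\bigr]\ge\frac{c_1N\epsilon}2-\frac{CN\epsilon}{\sqrt{G\log M}} .
\]
Finally, $\sqrt N=N\epsilon/\sqrt{G\log M}$. Once $M$ exceeds a constant, the right side of \eqref{eq:reduce} is therefore at least a positive constant multiple of $\epsilon$. Any sufficiently large $K$ gives the required instance. \qed

\subsection{Proof of Theorem \ref{thm:every}}

Write the null vector as $\sum_j\sqrt{\lambda_j}W_je_j$, adding zero terms if necessary. Let $W=(W_1,\dots,W_{p-1})$ and $x_i=(\sqrt{\lambda_j}\,e_{j,i})_{j\le p-1}$. The numbers $v_i=\|x_i\|^2$ lie in $[0,1]$, and
\[
\sum_iv_i=\Lambda(p-1)\ge\Lambda(d)/3 .
\]
Call a null \emph{active} if $x_i\ne0$, and give it the covariate $(x_i,0)$. Give the other nulls, and $n$ non-nulls, the covariate $(0,\dots,0,1)$. Sums and counts below range over the active nulls.

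The hyperplanes $\{w:x_i^Tw=0\}$ cut $\mathbb R^{p-1}$ into finitely many open cells. Choose one point $w$ in each cell as a label, and set
\[
\theta_l=\theta_r=(0,\dots,0,-K),\qquad\beta_r=-\beta_l=(0,Kw,0).
\]
Hypotheses that are not active are inert, with odds and likelihood that do not depend on the label. An active null is right-sided or left-sided according as $\sigma_i=\mathrm{sgn}(x_i^Tw)$ is $1$ or $-1$. Its log-likelihood converges to $\ell(\Phi(\sigma_iZ_i))-\log3$.

Let $\psi(z)=\ell(\Phi(z))-\ell(\Phi(-z))$. This function is odd and strictly increasing, with $\psi(\infty)=\log(1+\gamma)$. Up to terms that do not depend on the label, the log-likelihood converges to $\frac12\sum_i\psi(\sigma_iZ_i)$. Almost surely, the signs $\sigma_i^\circ=\mathrm{sgn}(x_i^TW)$ are those of one of the labels. By bounded convergence, the signs $\hat\sigma_i$ chosen by the MLE satisfy
\begin{equation}\label{eq:mle}
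\liminf_{K\to\infty}\E\sum_i\psi(\hat\sigma_iZ_i)\ge\sum_i\E\psi(\sigma_i^\circ Z_i).
\end{equation}

The variable $\sigma_i^\circ Z_i$ is distributed as $\sqrt{v_i}\,|W'|+\sqrt{1-v_i}\,W''$, with $W'$ and $W''$ independent standard normal. It has the skew-normal density $2\phi(z)\Phi(a_iz)$, where $\phi=\Phi'$ and $a_i=\sqrt{v_i/(1-v_i)}\in[v_i,\infty]$. Since $\Phi$ is concave on $[0,\infty)$,
\[
\E\psi(\sigma_i^\circ Z_i)=\int_0^\infty2\psi(z)\phi(z)\{2\Phi(a_iz)-1\}\,dz\ge v_i\int_0^\infty2\psi(z)\phi(z)\{2\Phi(z)-1\}\,dz .
\]
So the right side of \eqref{eq:mle} is at least $c_2\Lambda(d)$, for some $c_2=c_2(\gamma)>0$.

For $z>0$, let $V(z)=\#\{i:\hat\sigma_iZ_i\ge z\}$ and $\tilde V(z)=\#\{i:\hat\sigma_iZ_i\le-z\}$. Then
\begin{equation}\label{eq:layer}
\sum_i\psi(\hat\sigma_iZ_i)=\int_0^\infty\psi'(z)\{V(z)-\tilde V(z)\}\,dz .
\end{equation}
Fix $z$, and consider the threshold $t(\Phi(-z))$. By Appendix \ref{app:limit}, outside an event of probability $\delta_K(z)\to0$, this threshold rejects all $n$ non-nulls and exactly $V(z)$ nulls, and its estimated FDP is
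\[
\alpha_z=\frac{1+\tilde V(z)}{n+V(z)} .
\]
If also $V(z)-\tilde V(z)>1$, then $\alpha_z\in(0,1)$, and ZAP at level $\alpha_z$ rejects at least these hypotheses. In that case $R_{\alpha_z}\ge n$ and $\FDP_{\alpha_z}-\alpha_z\ge\{V(z)-\tilde V(z)-1\}/m$. The supremum defining $\mathcal E$ is always nonnegative, so
\[
\mathcal E(m/2)\ge\frac{\E[V(z)-\tilde V(z)]-1}m-\delta_K(z).
\]
Average this inequality against the probability density $\psi'/\log(1+\gamma)$ on $(0,\infty)$. By \eqref{eq:mle}, \eqref{eq:layer} and bounded convergence,
\[
\liminf_{K\to\infty}\mathcal E(m/2)\ge\frac1m\Bigl\{\frac{c_2\Lambda(d)}{\log(1+\gamma)}-1\Bigr\}.
\]
The theorem follows with $c=c_2/\{2\log(1+\gamma)\}$ and any sufficiently large $K$. \qed

\end{document}
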